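# Matching Full-Bank Gradients at Near-Minimal Test Length in Computerized Adaptive Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Computerized adaptive testing (CAT) tries to learn from a few questions what the whole question bank would say about a student. Zhuang et al. proposed to do this by matching the gradient of the full-bank loss. We give an online selection algorithm for this task whose length is minimal up to logarithmic factors. The bank has $n$ binary questions with known but arbitrary losses. An estimation procedure adaptively requests up to $k$ gradient coordinates, each with its own tolerance. On every pattern of responses, whether or not it fits a model, all replies meet their tolerances with probability $1-\delta$.

We compare the length with that of any test that knows all requests in advance and meets each of the same tolerances with probability $2/3$ on every response pattern. Suppose the student answers independently according to one of $m$ given response profiles. Then, with probability $1-\delta$, our test asks $O(\log n\,\log(km/\delta))$ times the expected length of the best such test designed for that particular student. This factor is optimal when $m=1$ and $k=1/\delta=n$. For arbitrary responses, the length is within a polylogarithmic factor of the best worst-case length. For two-parameter logistic banks with enough information at the student's ability, a similar guarantee holds for the full-bank ability estimate itself.

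## 1 Introduction

An adaptive test has two obligations. Its result should be trustworthy, and it should ask no more questions than necessary. The two pull in opposite directions. Short tests rely on a response model, such as Item Response Theory (IRT), to predict the answers to questions that are never asked. A student who guesses, slips or has an uneven background may not follow that model.

Zhuang et al. [1] made a proposal that separates these obligations. They target the ability $\theta^*$ that would be estimated from responses to the entire bank. This target is defined even when the model is wrong. Their framework, BECAT, approaches it by selecting questions whose weighted gradient resembles the full-bank gradient, with the model's predictions standing in for unknown responses. Their error bound takes the quality of the gradient match as an assumption, and it contains terms that do not decrease with test length. This leaves the central question open: *how many questions does gradient matching require for a given bank and a given student, and can one algorithm attain that number?*

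There are three obstacles. First, the best allocation of questions depends on the student, who is unknown. Second, it depends on which gradients will be needed, and these emerge only as estimation proceeds. Third, those gradients are chosen using earlier replies, so the usual sampling error bounds do not apply to them.

We propose a Competitive CAT framework (CoCAT) that overcomes all three at logarithmic cost. Its competitor is told the student's response probabilities and every gradient that will be needed. The competitor may use any adaptive selection rule and any estimator, provided it remains accurate on all response patterns. The main contributions are:

- **Near-minimal length for each student.** For any bank and any model with $m$ profiles, CoCAT is within $O(\log n\log(km/\delta))$ of the competitor for every student in the model. The tolerances are not relaxed. We prove a matching lower bound for $m=1$ and $k=1/\delta=n$.
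- **Guarantees without a model.** The error bound holds for every response pattern. When the model fails, the length remains within a polylogarithmic factor of the best worst-case length for the requests actually made.
- **Ability estimation.** For two-parameter logistic (2PL) banks, CoCAT estimates $\theta^*$ within a prescribed small radius on every response pattern. Under an information condition, its length is polylogarithmically close to optimal at each ability, compared with tests of slightly smaller radius.

## 2 Problem Definitions of CAT

### 2.1 Preliminaries

The bank is $Q=\{1,\dots,n\}$, with $n\ge2$. A student has a hidden *answer sheet* $y\in\{0,1\}^n$, and asking question $i$ reveals $y_i$. The test length $T$ is the number of distinct questions asked.

A *profile* is a vector $p\in[0,1]^n$. We write $y\sim p$ when the $y_i$ are independent Bernoulli variables with means $p_i$. A *model* is a set $\mathcal P$ of $m\ge1$ profiles, such as the predictions of IRT or a neural network on a grid of abilities. Continuous models are treated in Section 4. Throughout, $C$ denotes an absolute constant that may change between occurrences.

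Let $l_i(\theta;y_i)$ be the known differentiable loss of question $i$. The full-bank estimate $\theta^*$ minimizes $L(\theta)=\sum_i l_i(\theta;y_i)$. Because responses are binary,

$$
\nabla L(\theta)=\sum_i\nabla l_i(\theta;0)+\sum_i y_i\big(\nabla l_i(\theta;1)-\nabla l_i(\theta;0)\big).
$$

Thus, finding a coordinate of $\nabla L(\theta)$ within a tolerance $\varepsilon$ is equivalent to finding $\langle v,y\rangle$ within $1$, for a known vector $v$ that incorporates the factor $1/\varepsilon$. Loss values, Hessian entries and weighted subscores have the same form.

### 2.2 Competitive Definition of CAT

**Definition 1** (Online gradient matching). An *estimator* makes at most $k$ *requests* $v\in\mathbb R^n$, one at a time. After each request, the test may ask further questions and must then reply with a number. The reply is *correct* if it is within $1$ of $\langle v,y\rangle$. The estimator is an arbitrary randomized procedure that chooses each request from the earlier replies.

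**Definition 2** (Optimal length). A randomized adaptive test is *admissible* for a fixed set $V$ of requests if, for every sheet $y$ and every $v\in V$, its reply to $v$ is correct with probability at least $2/3$. Define

$$
\mathrm{OPT}_p(V)=\inf\big\{\mathbb E_{y\sim p}[T]:\ \text{the test is admissible for }V\big\}.
$$

The test may depend on both $p$ and $V$. We write $\mathrm{OPT}_{1/2}$ when every $p_i=1/2$. This quantity is at most the worst-case length of any admissible test.

The dependence on the student matters. Suppose the only request is the proportion correct, within $\varepsilon$. For a large bank, order $\varepsilon^{-2}$ questions are needed in the worst case [2]. For a deterministic profile $p\in\{0,1\}^n$, however, $\mathrm{OPT}_p\le\lceil2/\varepsilon\rceil$. One can ask that many random questions, report the prediction if all answers agree with $p$, and otherwise ask the whole bank.

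## 3 The CoCAT framework

CoCAT maintains a *priority* $x_i\in[0,1]$ for each question. Priorities only increase, and questions are sampled at rates proportional to them. For each request, either the current priorities suffice, or they reveal a place where every admissible test must spend questions. In the second case, we raise the priorities there.

**Sampling.** Let $\Omega=Q\times[0,1]$, and let $\mu$ be counting measure times Lebesgue measure. A *sample of rate $M$* is a Poisson process on $\Omega$ with intensity $M\mu$. We inspect only its points in the *active region* $\{(i,t):t\le x_i\}$. For each such point, we ask question $i$ if it has not been asked already. Set

$$M=10^8\ln(16km/\delta).$$

We begin with two independent samples of rate $M$, the *pilot* and the *audit*. Question $i$ is *open* if the pilot has an active point at $i$, or if $x_i>1/M$. All open questions are asked, and $Z$ denotes their set. Let $\hat p\in\mathcal P$ maximize the likelihood of the responses in $Z$, with ties broken in a fixed order. Being asked for another sample does not make a question open.

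### 3.1 Selection Rule

Given a request $v$, let $R=\{i\notin Z:v_i\ne0\}$. Given variance guesses $s_i\in[0,1/4]$ and a number $\lambda>0$, define for $i\in R$

$$
u_i=\min\Big\{1,\frac{\lambda|v_i|}{x_i}\Big\},\qquad
g_i=s_iu_i^2+(2u_i-1)_+,\qquad
B=\sum_{i\in R}\Big(|v_i|-\frac{x_iu_i}{\lambda}\Big).
\tag{1}
$$

If $\sum_Rx_i\ge1$, continuity lets us choose $\lambda$ so that

$$\sum_{i\in R}x_ig_i=1.\tag{2}$$

Put $f_i=\operatorname{sign}(v_i)u_i$ and $S=\sum_Rx_if_iy_i$. From an estimate $\hat S$ of $S$, we form the reply

$$
\sum_{i\in Z}v_iy_i+\frac12\sum_{i\in R}\Big(v_i-\frac{x_if_i}{\lambda}\Big)+\frac{\hat S}{\lambda}.
\tag{3}
$$

Its error is at most $B/2+|\hat S-S|/\lambda$. It is therefore correct if $|\hat S-S|\le1/40$ and

$$B+\frac1{20\lambda}\le2.\tag{4}$$

The next lemma shows that a failure of (4) constrains every competitor.

**Lemma 1.** *Take a test admissible for $\{v\}$ and any profile $p$. Let $\pi_i$ be the probability that it asks question $i$ when $y\sim p$. Let $R\subseteq\{i:v_i\ne0\}$.*

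*(i) If $\sum_R|v_i|>2$, then $\sum_R\pi_i\ge1/3$.*

*(ii) Suppose $\lambda>0$, and that $0<x_i\le1/6400$ and $0\le s_i\le p_i(1-p_i)$ on $R$. Define $u,g,B$ by (1). If $\sum_Rx_ig_i\ge1/4$ and (4) fails, then $\sum_R\pi_ig_i\ge2^{-10}$.*

### 3.2 Estimation With and Without the Model

In *model mode*, we use $s_i=\hat p_i(1-\hat p_i)$ and the prediction $\hat S=\sum_Rx_if_i\hat p_i$. Before using this prediction, we check it. Let $N_i$ count the active audit points at $i$, and put $r_i=f_i(y_i-\hat p_i)$. The audit *passes* if

$$
\Big|\frac1M\sum_RN_ir_i\Big|\le\frac1{80}
\qquad\text{and}\qquad
\frac1M\sum_RN_ir_i^2\le4.
\tag{5}
$$

Write $h(a,b)=1-\sqrt{ab}-\sqrt{(1-a)(1-b)}$ for the squared Hellinger distance between two Bernoulli laws. The following statement refers to a run of Algorithm 1 below.

**Lemma 2.** *(i) For every sheet, with probability at least $1-\delta/4$, every passed audit has $|\hat S-S|\le1/40$.*

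*(ii) If $y\sim p\in\mathcal P$, then with probability at least $1-\delta/2$ no audit fails and, throughout the run,*

$$\sum_{i\notin Z}x_i\,h(p_i,\hat p_i)\le10^{-6}.\tag{6}$$

After a failed audit, the test switches permanently to *robust mode* and uses $s_i=1/4$. Replies must now depend on sampled responses outside $Z$, so later requests can be correlated with the sampling errors. We control this effect with a chain of independent samples. Norms and inner products of functions refer to $L^2(\mu)$, and $y(i,t)=y_i$.

**Lemma 3.** *There is a procedure using independent samples of total rate $O(\log^6n\,\log(nk/\delta))$ with the following property. Fix any sheet. Present at most $k$ step functions $\phi:\Omega\to[-1,1]$ with $\|\phi\|\le1$, each chosen using the earlier outputs and randomness independent of these samples. With probability at least $1-\delta/4$, the procedure does not abort and estimates every $\langle\phi,y\rangle$ within $1/80$. It inspects only sample points in the supports of the functions presented.*

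We apply it to $\phi(i,t)=\frac12f_i\mathbf 1[i\in R,\ t\le x_i]$. Equation (2) gives $\|\phi\|\le1$, and $\hat S$ is twice the output. If the procedure aborts, we ask the whole bank and reply exactly from then on.

---

**Algorithm 1:** The CoCAT framework

**Require:** $n,k,\delta$ and the model $\mathcal P$.

**Initialize:** $x=0$, $Z=\emptyset$, model mode. Update $Z$ and $\hat p$ whenever $x$ changes.

**For each request $v$,** run these steps until a reply is issued.

1. Compute $R$. If $\sum_R|v_i|\le2$, reply $\sum_Zv_iy_i+\frac12\sum_Rv_i$.
2. If $x=0$, set every $x_i=1/n$ and go to 1.
3. If $\sum_Rx_i<1$, set $g_i=1$ on $R$ and go to 7.
4. Choose $s$ according to the mode, and solve (2) for $\lambda$.
5. If (4) fails, go to 7.
6. In model mode, run the audit; if it fails, switch to robust mode and go to 1. If it passes, or if the mode is already robust, obtain $\hat S$ and reply by (3).
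7. *Growth step:* set $x_i\leftarrow x_i(1+g_i)$ on $R$ and go to 1.

---

**Theorem 1** (Error bound and competitive length). *Let $0<\delta<1/2$. For any model with $m$ profiles and any estimator making at most $k$ requests, let $V$ be the set of requests made to Algorithm 1.*

*(a) For every sheet $y$, with probability at least $1-\delta$, all replies are correct.*

*(b) For every $p\in\mathcal P$, if $y\sim p$, then with probability at least $1-\delta$,*

$$T\le C\log n\,\log(km/\delta)\cdot\mathrm{OPT}_p(V).$$

*(c) For every sheet $y$, with probability at least $1-\delta$,*

$$T\le C\log n\,\big(\log m+\log^6n\,\log(nk/\delta)\big)\cdot\mathrm{OPT}_{1/2}(V).$$

Here $\mathrm{OPT}$ is the function in Definition 2, evaluated at the realized set $V$. The theorem assumes no convexity, smoothness constant or bound on the gradients. Response probabilities may equal $0$ or $1$.

**Theorem 2** (Lower bound). *Let $D\ge4$ be even, $n=D2^D$, $k=n$ and $\delta=1/n$. For every online test with property (a), there is a fixed request sequence $V$ such that $\mathrm{OPT}_p(V)\le1$ for all $p$, while the test has expected length at least $D^2/8$ on the all-zero sheet. An error-free test that knows $V$ needs at most $D$ questions.*

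Since $T\le n$, a length bound holding with probability $1-1/n$ also bounds the expectation up to an additive $1$. Taking $\mathcal P=\{0\}$ therefore shows that the factor in (b) is optimal for these parameters. A factor $\Omega(\log n)$ remains necessary even against error-free competitors. The proofs of all results are given in the Appendix.

**Complexity Analysis of CoCAT.** There are at most $2^{11}n\ln n$ growth steps, as shown in Appendix D. Equation (2) is piecewise quadratic in $\lambda$. The functions stored by Lemma 3 have breakpoints only at past priorities, and its number of passes is polynomially bounded. The expected number of real arithmetic operations is thus polynomial in $n,k,m$ and $\log(1/\delta)$.

## 4 Consequences and Discussion

**Uniform gradient matching.** BECAT seeks to match $\nabla L$ over an ability set $\Theta\subset\mathbb R^d$. For finite $\Theta$ and the maximum norm, this amounts to $k=d|\Theta|$ requests. Any selection and weighting rule that attains error $\varepsilon$ with probability $2/3$ on every sheet is admissible, so Theorem 1 competes with all such rules. The set $\Theta$ may also be revised during the test, as in the implementation of [1]. Then $k$ counts all coordinates requested.

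**Continuous abilities.** It is enough for $\mathcal P$ to approximate the student's profile.

**Corollary 1.** *Theorem 1(b) holds with probability $1-2\delta$ for every profile within $\ell_1$ distance $\delta/n$ of $\mathcal P$. In particular, for any one-dimensional model with nondecreasing item response functions, one choice of $\mathcal P$ gives the factor $O(\log n\log(nk/\delta))$ at every ability.*

This includes logistic models with guessing and slipping parameters. The factor does not depend on the difficulties or discriminations.

**Ability estimation.** Consider a 2PL bank, $p_i(\theta)=\operatorname{sigmoid}(a_i(\theta-b_i))$, with the ability scale chosen so that $0<a_i\le1$. Put

$$\Psi(\theta)=\sum_i a_ip_i(\theta),\qquad I(\theta)=\Psi'(\theta).$$

Then $I$ is the Fisher information of the whole bank, and $\theta^*=\Psi^{-1}(\langle a,y\rangle)$. The two constant sheets have $\theta^*=\pm\infty$. On these, an estimate counts as accurate only if it equals $\theta^*$.

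**Corollary 2.** *Let $0<\eta<1$ and $1/n\le r\le\eta/10$. For every such bank, there is a test that estimates $\theta^*$ within $r$ with probability at least $1-\delta$ on every sheet.*

*Suppose also that $y\sim p(\theta_0)$ and $I(\theta_0)\ge C\eta^{-2}\log(n/\delta)$. Then, with probability at least $1-3\delta$, its length is at most*

$$C\log^2n\,\log(n/\delta)\cdot T^*(\theta_0).$$

*Here $T^*(\theta_0)$ is the least expected length at $\theta_0$ among tests that estimate $\theta^*$ within $(1-\eta)r$ with probability $2/3$ on every sheet. The competitor may depend on $\theta_0$, whereas our test does not.*

**Scope.** The target throughout is the full-bank result. A test that is only required to work when the model is correct may be shorter than our benchmark. For general models, optimality concerns the requests made, and choosing useful requests remains the estimator's task. The constants are far too large for a twenty-question examination, and we report no experiments.

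## 5 Related Works

**Computerized Adaptive Testing.** The full-bank target, gradient matching and model-based pseudo-labels come from Zhuang et al. [1], who build on gradient coresets [3]. Analyses of information-based selection give asymptotic guarantees under a correct model [4, 5]. Competitive results in active learning concern identifying or predicting with a hypothesis. For example, Zhou, Price and Nguyen [6] are polynomially competitive for realizable logistic regression with repeatable queries. Jia et al. [7] treat error-free identification under persistent noise. Our benchmark is specific to each student, and our error guarantee does not assume the model.

**Data Efficiency.** Allocating observations by variance goes back to Neyman [8]. Model-assisted surveys [9] and active statistical inference [10] use predictions for efficiency while obtaining validity from sampling. To our knowledge, earlier work does not give a finite-bank guarantee against all admissible adaptive tests for arbitrary, adaptively arriving requests.

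Several of our tools are classical. Bounding a sequential test through its allocation under one distribution follows Chernoff [11]. Pairing an affine estimator with two hard alternatives follows Donoho and Liu [12]. The chain inequality in Appendix A is a variant of Jayram's Hellinger inequality [13]. The square-root likelihood argument is standard; see [14]. The multiplicative update comes from online set cover [15], and our lower bound adapts the tree construction for that problem [16]. Lemma 1 is what connects the statistical problem to online covering without loss in tolerance.

**Adaptive Data Analysis.** Reusing a sample for adaptively chosen queries is studied in [17, 18]. Lemma 3 uses mistake-driven updates, as in private multiplicative weights [19], and counts short transcripts, as in [17]. Lyu and Talwar [20] show that privacy-based rates are nearly optimal when answers must also be accurate on the sample. Gribelyuk et al. [21] take up the question of how many samples population accuracy alone requires. These works concern a passive sample and uniformly bounded queries, and we claim no priority for that special case. In our setting the weights are unrestricted, and the test must decide online where to sample.

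## 6 Conclusion

Gradient matching admits a single test that is accurate on every answer sheet and nearly as short as any admissible test for each student in a given model. Its selection rule turns each failure to reach the required precision into a constraint on all competing tests. Two questions remain: the correct logarithmic factor for sheets outside the model, and the class of models for which the comparison extends to the ability estimate itself.

## A Proof of Lemma 1

**Part (i).** Draw $y\sim p$. Change its coordinates in $R$ to maximize and to minimize $\langle v,y\rangle$, obtaining $y^+$ and $y^-$. With shared random choices, the runs on these three sheets agree until a question in $R$ is asked. Let $\beta$ be the probability that this happens. No reply is correct for both $y^+$ and $y^-$. Hence $4/3\le1+\beta$, and $\sum_R\pi_i\ge\beta\ge1/3$.

**A chain inequality.** With $0/0=0$, put

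$$\Delta(a,b)=\frac{(a-b)^2}{a+b}+\frac{(a-b)^2}{2-a-b}.$$

Let $P_\xi$ be the law of the test's transcript when $y\sim\xi$, and let $\pi_i(\xi)$ be its probability of asking $i$. We claim that

$$\mathrm{TV}(P_\xi,P_{\xi'})^2\le2\sum_i\pi_i(\xi)\Delta(\xi_i,\xi_i').\tag{7}$$

By Jensen's inequality, it suffices to treat a deterministic decision tree. Set $F(a,b)=2ab/(a+b)$. Consider a node that asks $i$ and is reached with probabilities $a,b>0$ under the two profiles. Let $w,w'$ be the two laws of $y_i$, and put $\alpha=a/(a+b)$ and $\beta=1-\alpha$. The identity

$$(\alpha w+\beta w')(\beta w+\alpha w')=ww'+\alpha\beta(w-w')^2$$

gives

$$
F(a,b)-\sum_{z=0}^1F(aw_z,bw'_z)
=F(a,b)\sum_{z=0}^1\frac{\alpha\beta(w_z-w'_z)^2}{\alpha w_z+\beta w'_z}
\le2a\,\Delta(\xi_i,\xi_i').
$$

Here we used $F(a,b)\le2a$ and $\alpha w_z+\beta w'_z\ge\alpha\beta(w_z+w'_z)$. If $ab=0$, the left side is zero. Summing over the nodes, the left sides telescope to

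$$1-\sum_{\rm leaves}F(a,b)=\frac12\sum_{\rm leaves}\frac{(a-b)^2}{a+b}.$$

By Cauchy–Schwarz, this is at least $\mathrm{TV}^2$. This proves (7).

**Part (ii).** For $i\in R$, the number $p_i$ lies between the two roots of $z(1-z)=s_i$. Choose $\xi_i$ randomly from these roots, with mean $p_i$. For $i\notin R$, choose $\xi_i\in\{0,1\}$ with mean $p_i$. Make these choices independently. Drawing $y\sim\xi$ then gives $y\sim p$, so $\pi_i=\mathbb E\,\pi_i(\xi)$. It suffices to prove the inequality for each fixed $\xi$.

Exchanging the labels $0$ and $1$ where necessary, assume $v_i>0$ on $R$. Define

$$
d_i^+=(1-\xi_i)\max\{\xi_iu_i,\,2u_i-1\},\qquad
d_i^-=\xi_i\max\{(1-\xi_i)u_i,\,2u_i-1\}.
$$

Set $d_i^\pm=0$ outside $R$. Then $\xi^\pm=\xi\pm d^\pm$ are profiles. If $u_i=1$, then $\xi_i^+=1$ and $\xi_i^-=0$. We have $d_i^\pm\ge s_iu_i$, and

$$
\tfrac25g_i\le\max\{2s_iu_i^2,\tfrac12(2u_i-1)_+\}\le u_i(d_i^++d_i^-)\le2g_i.
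\tag{8}
$$

If $u_i\le1/2$, then $d_i^\pm=s_iu_i$, so $\Delta(\xi_i,\xi_i^\pm)\le(d_i^\pm)^2/s_i=u_id_i^\pm$. If $u_i>1/2$, then $\Delta(\xi_i,\xi_i^\pm)\le2d_i^\pm\le4u_id_i^\pm$. In both cases,

$$\Delta(\xi_i,\xi_i^\pm)\le8g_i.\tag{9}$$

Let $G=\sum_Rx_iu_i(d_i^++d_i^-)$. By (8), $G\ge1/10$. If $u_i<1$, then $v_i=x_iu_i/\lambda$, and if $u_i=1$, then $d_i^++d_i^-=1$. Therefore

$$\langle v,\xi^+-\xi^-\rangle=B+G/\lambda.$$

Under either alternative, only coordinates in $R$ with $u_i<1$ are random. Hence

$$
\operatorname{Var}_{\xi^\pm}\langle v,y\rangle
\le\sum_R\frac{x_i^2u_i^2}{\lambda^2}(s_i+d_i^\pm)
\le\frac{2G}{6400\lambda^2}.
$$

By Chebyshev's inequality, $\langle v,y\rangle$ lies within $G/(4\lambda)$ of its mean with probability at least $19/20$ under each alternative. The two resulting intervals are separated by

$$B+\frac{G}{2\lambda}\ge B+\frac1{20\lambda}>2.$$

By admissibility, the reply exceeds the midpoint of this gap with probability at least $19/30$ under $\xi^+$, and at most $11/30$ under $\xi^-$. Thus $\mathrm{TV}(P_{\xi^+},P_{\xi^-})>1/4$, and one of the alternatives is at distance at least $1/8$ from $P_\xi$. Equations (7) and (9) give $1/64\le16\sum_R\pi_i(\xi)g_i$. ∎

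## B Proof of Lemma 2

Consider the *reference run*, in which every audit is declared passed without being examined. It is independent of the audit sample and agrees with the real run until the first failed audit. It contains at most $k$ audits. If $y\sim p$, then given its history, the responses outside $Z$ remain independent with means $p_i$.

**Concentration.** Let $r_i\in[-1,1]$ and $N_i\sim\mathrm{Poisson}(Mx_i)$ be mutually independent, with $Mx_i\le1$. For $|t|\le1/2$, two applications of $e^z\le1+z+z^2$, valid for $|z|\le1$, give

$$
\mathbb E e^{tN_ir_i}=\mathbb E\exp\big(Mx_i(e^{tr_i}-1)\big)
\le\exp\big(Mx_i(t\,\mathbb Er_i+3t^2\mathbb Er_i^2)\big).
$$

Put $t=10^{-4}$ and $\sigma^2=\sum x_i\mathbb Er_i^2$. Apply Markov's inequality for $\pm r_i$ and $\pm r_i^2$. Except with probability $4e^{-t^2M}\le\delta/(4k)$,

$$
\Big|\frac1M\sum N_ir_i-\sum x_i\mathbb Er_i\Big|\le3t\sigma^2+t,
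\qquad
\Big|\frac1M\sum N_ir_i^2-\sigma^2\Big|\le3t\sigma^2+t.
\tag{10}
$$

We apply this at each audit, conditionally on the history of the reference run.

**Part (i).** For a fixed sheet, the $r_i$ are deterministic given that history. If (5) and (10) hold, then $\sigma^2\le5$. Consequently,

$$|S-\hat S|=\Big|\sum_Rx_ir_i\Big|\le1/80+16t<1/40.$$

A union bound over the audits proves (i).

**Part (ii).** For $q\in\mathcal P$, write $h_i=h(p_i,q_i)$, and let $q_i(y_i)$ denote the Bernoulli likelihood. Define

$$
W_q=\prod_{i\in Z}\sqrt{\frac{q_i(y_i)}{p_i(y_i)}}\ \prod_{i\notin Z}\Big(1+\frac{Mx_ih_i}{2}\Big).
$$

We check that $W_q$ is a supermartingale in the reference run. Suppose an unopened question has current factor $F\ge1$, and its priority increases by $e$. If it is opened, its new factor has mean $1-h_i$. This settles the case $x_i+e>1/M$. Otherwise it is opened with probability $\beta=1-\exp(-Me)\ge Me/2$, and its new factor has mean

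$$\beta(1-h_i)+(1-\beta)(F+Meh_i/2)\le F.$$

These changes are conditionally independent across questions, which proves the claim.

Initially $W_q=1$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-\delta/4$ we have $W_q\le4m/\delta$ for all $q$ at all times. For $q=\hat p$, the first product is at least $1$. Since $\ln(1+z/2)\ge z/4$ on $[0,1]$,

$$\sum_{i\notin Z}x_ih(p_i,\hat p_i)\le\frac{4\ln(4m/\delta)}M\le10^{-6}.$$

It remains to check the audits. Now write $h_i=h(p_i,\hat p_i)$ and $s_i=\hat p_i(1-\hat p_i)$. The square-root probability vectors of the two Bernoulli laws are at Euclidean distance $\sqrt{2h_i}$. Multiplying their coordinates by the residuals $y_i-\hat p_i$, and using the triangle and Cauchy–Schwarz inequalities, gives

$$
\sqrt{\mathbb E(y_i-\hat p_i)^2}\le\sqrt{s_i}+\sqrt{2h_i},
\qquad
|p_i-\hat p_i|\le2\sqrt{2s_ih_i}+2h_i.
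$$

Exchanging the two laws in the first inequality also gives

$$s_i\le2p_i(1-p_i)+4h_i.\tag{11}$$

By (2), $\sum_Rx_iu_i^2s_i\le1$. On histories satisfying (6), it follows that

$$
\sigma^2\le2+4\cdot10^{-6}<3,\qquad
\Big|\sum_Rx_i\mathbb Er_i\Big|\le2\sqrt{2\cdot10^{-6}}+2\cdot10^{-6}<\frac1{160}.
$$

Thus (10) implies (5). A union bound over the audits adds failure probability at most $\delta/4$. ∎

## C Proof of Lemma 3

**Construction.** Let $\ell$ be the least positive integer such that

$$2^{\ell-1}\tau^2>32n,\qquad\text{where }\tau=\frac1{160\ell(\ell+1)}.$$

Then $\ell=O(\log n)$. Set

$$H=k+\lceil32n/\tau^2\rceil+1,\qquad\Lambda=\ln(56\ell^2H/\delta),\qquad M'=504\Lambda/\tau^2.$$

There are $\ell$ stages. Each has its own independent samples $\mathcal N_1,\dots,\mathcal N_\ell$ of rate $M'$, so the total rate is as claimed. Within a stage, define

$$
z_0=0,\qquad z_j(\psi)=\frac1{M'}\sum_{\omega\in\mathcal N_j}\psi(\omega)y(\omega),\qquad D_j=z_{j+1}-z_j.
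$$

The stage keeps functions $c_0,\dots,c_{\ell-1}$, initially zero. The function $c_j$ is used to predict $D_j$. Let

$$E=\{\omega:\max_j|c_j(\omega)|\ge8\}.$$

On receiving $\phi$, the stage repeats the following *pass*.

1. Set $\psi=\phi\mathbf 1_{\Omega\setminus E}$.
2. If $|D_j(\psi)-\langle c_j,\psi\rangle|>\tau$ for some $j$, take the least such $j$. Let $\epsilon\in\{-1,1\}$ be the sign of the difference, and *update* $c_j\leftarrow c_j+\epsilon\tau\psi$.
3. If there is no such $j$, output $\sum_j\langle c_j,\psi\rangle$, send $\phi\mathbf 1_E$ to the next stage, and finish with $\phi$.

The procedure returns the sum of the stage outputs. It discards the function sent on by the last stage. It aborts if any stage completes $H$ passes in total.

Values on $E$ never change. Hence $E$ only grows, and $|c_j|\le9$ always. Fix $y$ and the randomness used to choose the input functions. We analyze one stage.

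**Step 1: updates force correlation.** Let $n_j$ be the number of updates to $c_j$ so far. One update increases $D_j(c_j)-\|c_j\|^2/2$ by

$$\epsilon\tau\big(D_j(\psi)-\langle c_j,\psi\rangle\big)-\tfrac12\tau^2\|\psi\|^2\ge\tfrac12\tau^2.$$

Therefore, at all times,

$$D_j(c_j)\ge\tfrac12\big(\|c_j\|^2+n_j\tau^2\big).\tag{12}$$

**Step 2: few updates allow little correlation.** For a fixed function $c$ and a number $a$ with $|ac|\le M'$, the Poisson exponential formula gives, for $j\ge1$,

$$\mathbb E\exp\big(a(z_j(c)-\langle c,y\rangle)\big)\le\exp(a^2\|c\|^2/M').\tag{13}$$

Take $a=\pm M'/9$ and use independence. For fixed $|c|\le9$ and $w>0$,

$$
\Pr\Big[D_j(c)>\mathbf 1_{j=0}\langle c,y\rangle+\tfrac14\|c\|^2+\frac{9w}{M'}\Big]\le e^{-w}.
\tag{14}
$$

Condition on all samples of all stages, except those occurring in $D_j$. The excepted samples affect the run only through updates to $c_{j-1},c_j,c_{j+1}$. List these updates by pass number, index and sign. This list determines the entire run up to its last entry. Indeed, at an unlisted pass, the stage updates the least violating index among the other indices, or finishes if there is none. In particular, the list so far determines the current $c_j$.

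There are at most $(6H)^s$ lists of length $s$. Apply (14) with $w=s\Lambda$ to the function determined by each list, and sum over $s\ge1$. Except with probability $12He^{-\Lambda}$, at all times,

$$
D_j(c_j)\le\mathbf 1_{j=0}\langle c_j,y\rangle+\tfrac14\|c_j\|^2+\frac{\tau^2}{56}(n_{j-1}+n_j+n_{j+1}).
\tag{15}
$$

Terms with indices outside $\{0,\dots,\ell-1\}$ are zero. For the empty list, (15) is trivial. Assume from now on that (15) holds for every index in every stage.

**Step 3: geometric decay.** Let $\alpha\le n$ be the measure of the union of the supports received by the stage. Then

$$\langle c_0,y\rangle\le\sqrt\alpha\,\|c_0\|\le\|c_0\|^2/8+2\alpha.$$

Put $e_j=\|c_j\|^2+n_j\tau^2$. Equations (12) and (15) imply

$$e_j\le16\alpha\,\mathbf 1_{j=0}+\tfrac17(e_{j-1}+e_j+e_{j+1}).$$

Multiply by $2^j$ and sum. Since $(2+1+\frac12)/7=\frac12$, we obtain

$$\sum_j2^je_j\le32\alpha.$$

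This has three consequences:

- The stage makes at most $32n/\tau^2$ updates, so it never completes $H$ passes.
- We have $n_{\ell-1}=0$, by the choice of $\ell$.
- We have $\mu(E)\le\sum_j\|c_j\|^2/64\le\alpha/2$.

The next stage receives only functions supported in $E$. The finally discarded function is therefore supported on a set of measure at most $n2^{-\ell}\le1/160$.

**Step 4: accuracy.** When a stage finishes, telescoping shows that its output is within $\ell\tau$ of $z_\ell(\psi)$. Consider the run in which index $\ell-1$ of this stage is never tested. That run is independent of $\mathcal N_\ell$. It equals the real run because $n_{\ell-1}=0$.

Apply (13), with $a=\pm M'\tau/2$, to its at most $k$ final functions $\psi$. Except with probability $2k\exp(-M'\tau^2/4)$, all satisfy $|z_\ell(\psi)-\langle\psi,y\rangle|\le\tau$.

The final functions of the stages and the discarded function sum to the original input. The total error is thus at most

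$$\ell(\ell+1)\tau+1/160=1/80.$$

The total failure probability is at most $12\ell^2He^{-\Lambda}+2\ell ke^{-126\Lambda}\le\delta/4$. ∎

## D Proof of Theorem 1

**Number of growth steps.** Only priorities with $x_i\le1/M$ are multiplied, and $g_i\le5/4$. Hence $1/n\le x_i\le1$ after step 2. Each growth step increases $\|x\|_1$ by at most $1$.

Fix a realized run and any test admissible for its requests. Let $\pi_i$ be that test's probability of asking $i$ under a profile $p$. Suppose that every growth step satisfies

$$\sum_R\pi_ig_i\ge2^{-10}.\tag{16}$$

The potential $\sum_i\pi_i\ln(nx_i)$ starts at zero and never exceeds $\|\pi\|_1\ln n$. Since $\ln(1+g)\ge g/2$ on $[0,5/4]$, each growth step raises it by at least $2^{-11}$. There are therefore at most $2^{11}\|\pi\|_1\ln n$ such steps.

If step 2 never sets the priorities, then $T=0$ and the length bounds are trivial. Otherwise Lemma 1(i) gives $\|\pi\|_1\ge1/3$. Since $\|\pi\|_1$ is the competitor's expected length, taking the infimum yields

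$$1\le\|x\|_1\le(3+2^{11}\ln n)\,\mathrm{OPT}_p(V).\tag{17}$$

We now verify (16). For growth steps reached from step 3, it follows from Lemma 1(i). For those reached from step 5, there are two cases.

- If every $p_i=1/2$, Lemma 1(ii) applies directly in either mode. Thus (17) always holds for this profile. Comparing with the test that asks everything also shows that every run, including the reference run, has at most $2^{11}n\ln n$ growth steps.
- If $y\sim p\in\mathcal P$, work on the event of Lemma 2(ii). Put $\tilde s_i=\min\{s_i,p_i(1-p_i)\}$, and define $\tilde g$ by (1) with the same $\lambda$. By (11), $\tilde s_i\ge s_i/2-2h(p_i,\hat p_i)$. Hence $\sum_Rx_i\tilde g_i\ge1/2-2\cdot10^{-6}\ge1/4$. Lemma 1(ii) applies to $\tilde g$, and $\tilde g\le g$ gives (16).

**Number of questions.** Consider a collection of the samples with total rate $\nu$, and let $K$ count their active points. Each enlargement of the active region is chosen without inspecting any point outside the current region. Hence

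$$\exp\big(K-(e-1)\nu\|x\|_1\big)$$

is a nonnegative martingale. With probability at least $1-\delta/4$, we have $K\le2\nu\|x\|_1+\ln(4/\delta)$ throughout. At most $M\|x\|_1$ further questions are asked because their priorities exceed $1/M$. If the collection contains all samples used and there is no abort, then

$$T\le(2\nu+M)\|x\|_1+\ln(4/\delta).\tag{18}$$

**Conclusion.** For (a), replies in step 1 are always correct. Replies in step 6 are correct by (4), Lemma 2(i) and Lemma 3, except with probability $\delta/2$.

For (b), the event of Lemma 2(ii) excludes robust mode. Combine (17) and (18) with $\nu=2M$. The failure probability is at most $3\delta/4$.

For (c), use (17) with the profile $1/2$, and use (18) with $\nu=2M+O(\log^6n\log(nk/\delta))$. The counting bound and the absence of an abort each fail with probability at most $\delta/4$. ∎

## E Proof of Theorem 2

Identify the bank with $\{0,1\}^D\times\{1,\dots,D\}$, and choose a uniform string $w\in\{0,1\}^D$. Let $Q_j$ consist of the questions whose string shares its first $j$ bits with $w$. In phase $j=1,\dots,D$, make one request for each subset $J\subset\{1,\dots,D\}$ of size $D/2$:

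$$A=\{(z,b)\in Q_j:b\in J\},\qquad v=\frac{2}{|A|-1}\mathbf 1_A.$$

There are at most $n$ requests. Each has $2<\|v\|_1\le4$. One response in $A$ leaves unknown weight exactly $2$, and so permits a correct reply.

A test that knows $w$ can answer without error by asking all $D$ questions $(w,b)$. It can also ask just one of them, chosen uniformly. That question lies in any given $A$ with probability $1/2$. If it does not, the test replies $1$ or $\|v\|_1-1$ with equal probability, and at least one of these is correct. Its success probability is at least $3/4$, so $\mathrm{OPT}_p(V)\le1$.

Now run the online test on the zero sheet. No reply to the request for $A$ is correct on both the zero sheet and $\mathbf 1_A$. By coupling these runs, the probability of replying without having asked a question in $A$ is at most $2\delta$. With probability at least $1-2^{D+1}\delta\ge1/2$, the test therefore meets every set of phase $j$. This requires more than $D/2$ questions in $Q_j$.

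Let $X_j$ count the questions asked in $Q_j$ before phase $j+1$ is revealed, with $X_D$ counted at the end. Then $\mathbb EX_j\ge D/4$ for $j\ge1$. The bit $w_j$ is independent of the history before phase $j$. The expected number of questions already asked in $Q_j$ at that time is thus $\mathbb EX_{j-1}/2$. Consequently,

$$
\mathbb ET\ge\mathbb EX_0+\sum_{j=1}^D\Big(\mathbb EX_j-\tfrac12\mathbb EX_{j-1}\Big)
\ge\tfrac12\sum_{j=1}^D\mathbb EX_j\ge D^2/8.
$$

Some fixed $w$ attains this bound. ∎

## F Proofs of the Corollaries

**Corollary 1.** Let $p'\in\mathcal P$ satisfy $\|p-p'\|_1\le\delta/n$. The two laws of the sheet are within total variation distance $\delta/n$. Thus the bound of Theorem 1(b) for $p'$ holds with probability at least $1-2\delta$ under $p$. Lengths are at most $n$, so $\mathrm{OPT}_{p'}(V)\le\mathrm{OPT}_p(V)+\delta$. Whenever $T>0$, Lemma 1(i) gives $\mathrm{OPT}_p(V)\ge1/3$, which absorbs the additive term.

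In a monotone one-dimensional model, $\|p-p'\|_1=|\sum_ip_i-\sum_ip_i'|$. Divide $[0,n]$ into intervals of length at most $\delta/n$, and keep one profile for each interval containing a value of $\sum_ip_i$. This gives $m\le n^2/\delta+1$. ∎

**Corollary 2.** Put $\kappa=\eta/10$, and use the model from Corollary 1. Request the score $\langle a,y\rangle$ with tolerances $n,ne^{-\kappa},ne^{-2\kappa},\dots$, ending with the first tolerance below $1/(2n)$. Since $\kappa\ge1/n$, this requires $k=O(n\log n)$ requests.

Each reply gives an interval for the score. Stop when its preimage under $\Psi$ is nonempty and has length at most $2r$, and return the midpoint. If this never happens, ask the whole bank. Theorem 1(a) gives the accuracy claim.

For the length, write $p=p(\theta_0)$ and $I_0=I(\theta_0)$. Since $a_i\le1$, we have $|I'|\le I$. Hence

$$e^{-4\kappa}I_0\le I(\theta)\le e^{4\kappa}I_0\qquad\text{for }|\theta-\theta_0|\le4\kappa.\tag{19}$$

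The score has mean $\Psi(\theta_0)$ and variance $I_0$. Bernstein's inequality and the information assumption give

$$\Pr[|\theta^*-\theta_0|>\kappa]\le2\exp(-\kappa^2I_0/C)\le\delta/n.$$

Suppose $|\theta^*-\theta_0|\le\kappa$ and all replies are correct. The latter fails with probability at most $\delta/2$, by Appendix D. For a tolerance at most $rI_0e^{-4\kappa}$, (19) shows that the preimage lies within $2r$ of $\theta^*$ and has length at most $2r$. Our list reaches such a tolerance, since $r\ge1/n$ and $I_0\ge1$. Every tolerance actually used is therefore at least $\varepsilon=rI_0e^{-5\kappa}$, and

$$\mathrm{OPT}_p(V)\le\mathrm{OPT}_p(\{a/\varepsilon\}).$$

Take any competitor with radius $(1-\eta)r\le re^{-10\kappa}$. Run it $O(\log n)$ times on the same sheet with independent randomness, and let $\tilde\theta$ be the median. On every sheet, $\tilde\theta$ meets this radius with probability at least $1-1/(3n)$.

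If $|\tilde\theta-\theta_0|\le2\kappa$, report the score $\Psi(\tilde\theta)$. Otherwise ask the whole bank. By (19), this gives an admissible test for $\{a/\varepsilon\}$. Under $p$, it asks the whole bank in this last step with probability at most $1/(3n)+\delta/n\le1/n$. Thus

$$\mathrm{OPT}_p(V)\le C\log n\cdot T^*(\theta_0)+1.$$

Every competitor must distinguish the two constant sheets, so $T^*(\theta_0)\ge1/3$. Corollary 1 now gives the stated length, with failure probability at most $2\delta+\delta/2+\delta/n\le3\delta$. ∎
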